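\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Flip}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\churn}{\operatorname{churn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fixed-Seed Churn Is Exponential in the Label Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two trainings of a ReLU network can disagree on many test points even when they differ only in rounding errors. We determine the size of this churn, and the effect of label smoothing on it, for SGD on the first layer of a piecewise linear network near a well-specified minimum. Let $\delta$ be the accumulated rounding error, $\gamma$ the learning rate divided by the batch size, $T$ the training time, and $R\ge1$ the input dimension $d$ times the label variance. We prove non-asymptotic upper and lower bounds of the form $R\min\{\gamma,\ \delta T,\ \delta e^{\Theta(R)}\}$. With hard labels, errors that are exponentially small in $d$ therefore end up causing as much churn as far larger ones. The exponent stays of order $d$ under smaller learning rates, larger batches and global label smoothing. Smoothing over the $k$ nearest neighbors lowers it to order $d/k$, and $k\ge d$ brings the churn down to the level of the rounding error.
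\end{abstract}

\section{Introduction}

Retraining a neural network changes some of its predictions, even when its accuracy stays the same. The fraction that changes is called \emph{churn}, and it is costly wherever each change has to be reviewed \citep{fard}. The obvious remedy is to fix the random seed, but this helps surprisingly little. \citet{summers} changed one bit of one initial weight of a CIFAR-10 model and measured a churn of $10.6\%$, against $10.7\%$ when all randomness was resampled. Parallel hardware introduces discrepancies of this kind at every step.

\citet{bahri} proposed to act on the labels instead. They suggested that noisy labels destabilize training, that shrinking all labels toward the uniform distribution leaves this noise in place, and that averaging each label with those of its $k$ nearest neighbors removes it. Their theorems show that the $k$-NN label estimates the conditional label probability. They do not bound the churn of a trained network. It is also unclear why averaging $k$ labels should achieve anything that averaging $k$ gradients does not.

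We answer these questions for the churn that remains after the seed is fixed. Our contributions are the following.
\begin{itemize}
\item We prove a two-sided law for the churn of SGD in terms of the dimension, label variance, learning rate, batch size, rounding error and training time (Theorem~\ref{thm:law}). Training amplifies rounding errors by a factor that is exponential in the label variance, until the churn reaches a plateau that does not depend on the precision.
\item We deduce an exponential separation between local label smoothing and three alternatives: global smoothing, larger batches and smaller learning rates (Corollary~\ref{cor:knn}). Leaving the plateau takes $\Theta(d)$ extra digits of precision with any of these, and $\Theta(1+d/k)$ with $k$-NN labels.
\item We show that in exact arithmetic two separated runs do merge again, after a time $e^{\Theta(R)}$ (Theorem~\ref{thm:merge}). For noisy labels, the exponential lower bound on the distance between runs needs neither a well-specified model nor convergence (Theorem~\ref{thm:global}).
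\end{itemize}

\section{Related Works}

{\bf Prediction Churn.} \citet{fard} and \citet{jiang} control churn by training toward a given earlier model. Disagreement between models trained on independent samples has been bounded for nearest neighbor rules \citep{sun}, replicable learners \citep{hopkins}, and near-optimal regressors \citep{eaton}. Our two runs see the same examples in the same order.

{\bf Label Smoothing.} Global smoothing is due to \citet{szegedy}, and the local version to \citet{bahri}. The latter work is the source of our question and of the idea that label noise is the quantity to control.

{\bf Irreproducibility of ReLU Networks.} \citet{shamir} and \citet{snapp} found experimentally that ReLU networks are less reproducible than smooth ones, even with identical initialization and data order. \citet{summers} and \citet{kwok} found that perturbing a single weight makes runs diverge. The roughness of ReLU gradients is well known \citep{balduzzi,allenzhu}. Recent theory studies how gate changes limit the derivative of a training run as a predictor \citep{li}, and how rare gate disagreements make SGD depart from gradient flow \citep{zhao}. Our subject is how long a separation sustains itself, and hence how much churn is present late in training.

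{\bf Stability of SGD.} Coupled runs stay close when the individual losses are smooth and convex \citep{hardt}. \citet{bassily} and \citet{ahn} construct nonsmooth convex problems on which they do not. These are the closest rigorous results, and they concern the worst case over losses. Our bounds hold on both sides for every instance of a statistical model, and they locate the transition between the two behaviors.

{\bf Metastability.} The separation of nearby trajectories in rough random flows is familiar from turbulence \citep{bernard}. Exponentially long survival near an absorbing state is familiar from epidemic models \citep{andersson}. Our proofs use exponential drift functions in the manner of \citet{hajek}.

\section{Algorithm}

We consider binary classification with inputs $x\in\R^d$, hard labels $Y\in\{0,1\}$ and label function $\eta(x)=\P(Y=1\mid x)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $s(f)=1/(1+e^{-f})$. The network has logit $F(W^\top x)$ and predicts the label $\one[F(W^\top x)>0]$. Here $W\in\R^{d\times m}$ is the trained first layer. The function $F:\R^m\to\R$ is fixed, continuous and piecewise affine with finitely many pieces. For example, $F$ may consist of the biases, activations and later layers of a ReLU network of any depth.

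\begin{definition}[Churn]
$\churn(W,W')$ is the probability that $W$ and $W'$ predict different labels on a fresh input.
\end{definition}

\begin{definition}[$k$-NN label smoothing, \citealp{bahri}]
Let $\eta_k(x)$ be the mean label of the $k$ training points nearest to the training point $x$, including itself, with ties broken by index. For $a,b\in[0,1]$, the smoothed label is
\[
y^{\mathrm{kNN}}=(1-a)Y+a\big(b/2+(1-b)\eta_k(x)\big).
\]
\end{definition}

Hard labels are the case $a=0$ and global smoothing is the case $b=1$. We assume $ab<1$ and write
\[
y^{\mathrm{kNN}}=\frac{ab}2+(1-ab)\,y,\qquad y=\omega Y+(1-\omega)\eta_k(x),\qquad \omega=\frac{1-a}{1-ab}.
\]

We work in the limit of a large training set, with $\eta$ continuous. Fix $d$, $k$ and the number of examples that SGD samples, and let the size of the training set grow. The neighborhoods of the sampled points shrink and become disjoint with probability tending to one. Hence the sampled pairs $(x,y)$ converge in total variation to an i.i.d.\ stream. In this stream, $y$ is a weighted mean of $k$ conditionally independent $\mathrm{Bernoulli}(\eta(x))$ labels, and the squared weights sum to
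\begin{equation}\label{eq:sigma}
\sigma^2=\omega^2+\frac{1-\omega^2}{k}.
\end{equation}

The loss is the cross-entropy between $y^{\mathrm{kNN}}$ and $p=ab/2+(1-ab)s(f)$, where $f=F(W^\top x)$. For $b=0$ this is the usual loss. For $b>0$ it is the forward correction of \citet{patrini}, which keeps a well-specified model well specified. Theorem~\ref{thm:global} covers the uncorrected loss. Up to a factor $(1-ab)^2$, which we absorb into the learning rate, the gradient is
\begin{equation}\label{eq:grad}
G(W;x,y)=r\,x\,\nabla F(W^\top x)^\top,\qquad r=w(f)\,(s(f)-y).
\end{equation}
Here $w=s'/(p(1-p))$ and $p(1-p)=(1-(1-ab)^2)/4+(1-ab)^2s'$. Since $|s''|\le s'\le 1/4$, the weight $w$ is $1$-Lipschitz and satisfies $s'\le w\le1$. We use nothing else about $w$. Where $F$ is not differentiable, $\nabla F$ is the gradient of an adjacent piece.

\begin{algorithm}[h]
\caption{Two runs of SGD with the same seed}\label{alg}
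\begin{algorithmic}[1]
\STATE \textbf{Inputs:} learning rate $\alpha$, batch size $B$, initial weights $W_0,W_0'$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw one fresh batch $(x_1,y_1),\dots,(x_B,y_B)$ for both runs.
\STATE $W_{t+1}=W_t-\frac\alpha B\sum_iG(W_t;x_i,y_i)+\Xi_t$.
\STATE $W'_{t+1}=W'_t-\frac\alpha B\sum_iG(W'_t;x_i,y_i)+\Xi'_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} describes the two runs. The terms $\Xi_t$ and $\Xi_t'$ are their rounding errors.

\section{Theoretical Analysis}

The results hold for any i.i.d.\ stream with $y\in[0,1]$ and gradient (\ref{eq:grad}). Fix a constant $K\ge2$. Fix also finitely many hyperplanes that cut $\R^m$ into open \emph{cells}, on each of which $F$ is affine and the predicted label is constant. Suppose two cells are separated by exactly one hyperplane. We call that hyperplane a \emph{kink} if $\nabla F$ differs between the two cells, and a \emph{boundary} if the predicted label does.

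\begin{assumption}\label{as:model}
The inputs, network and arithmetic satisfy:
\begin{itemize}
\item Spread inputs: $d/K\le|x|^2\le Kd$. The projection of $x$ onto any subspace of dimension at most $3m$ has a density. This density is at most $Ke^{-|z|^2/K}$ everywhere, and at least $K^{-1}e^{-K|z|^2}$ for $|z|\le\sqrt d/K$.
\item Nondegenerate network: the normals of the kinks that miss the origin span $\R^m$. So do the normals of the boundaries that miss the origin.
\item Rounding errors of size $u\ge0$: given the past and the current batch, $\Xi_t$ and $\Xi_t'$ have mean zero and norm at most $Ku$, and $\E|\Xi_t-\Xi_t'|^2\ge u^2$.
\end{itemize}
\end{assumption}

For large $d$, the first condition holds for the uniform distribution on the sphere of radius $\sqrt d$. With a larger $K$, it is preserved by well-conditioned linear maps, bounded shifts and mixtures. A simple network that satisfies the second is $F(z)=\sum_j\max(z_j-1,0)-1$.

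\begin{assumption}\label{as:labels}
There are $\sigma\in(0,1]$ and $W_*$, with singular values in $[1/K,K]$, such that $\eta_*(x)=s(F(W_*^\top x))$ satisfies:
\begin{itemize}
\item Noise floor: $\Var(y\mid x)\ge\sigma^2\eta_*(x)(1-\eta_*(x))/K$.
\item Noise ceiling: $\E[\exp((y-\eta_*(x))^2/(K\sigma^2))\mid x]\le2$.
\item Small bias: $|\E[y\mid x]-\eta_*(x)|\le\varepsilon_0\sigma$.
\end{itemize}
\end{assumption}

Throughout, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on $F$ and $K$. We set
\[
\gamma=\frac\alpha B,\qquad T=\alpha t,\qquad \delta=\frac u{\sqrt\alpha},\qquad R=\max\{1,d\sigma^2\},
\]
and we always assume that
\begin{equation}\label{eq:standing}
d\ge C,\qquad \alpha d\le\varepsilon_0,\qquad \delta\le\gamma .
\end{equation}
Near $W_*$, SGD relaxes in about $1/\alpha$ steps. Thus $T$ counts relaxation times, and $\delta$ is the rounding error accumulated during one of them.

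\subsection{The churn law}

\begin{theorem}\label{thm:law}
Suppose Assumptions~\ref{as:model} and~\ref{as:labels} hold, $\delta\ge e^{-c/\gamma}$ and $C\le T\le e^{c/\gamma}$.
\begin{enumerate}
\item[(i)] If both runs start from the same point within $c\sqrt{R/d}$ of $W_*$, then
\[
cR\min\{\gamma,\ \delta T,\ \delta e^{cR}\}\ \le\ \E\,\churn(W_t,W'_t)\ \le\ CR\min\{\gamma,\ \delta T,\ \delta e^{CR}\}.
\]
\item[(ii)] If they start from any two points within $c$ of $W_*$, and $T\ge e^{CR}\log(1/\delta)$, then
\[
cR\min\{\gamma,\ \delta e^{cR}\}\ \le\ \E\,\churn(W_t,W'_t)\ \le\ CR\min\{\gamma,\ \delta e^{CR}\}.
\]
\end{enumerate}
\end{theorem}

The two conditions involving $e^{c/\gamma}$ make escape from the basin of $W_*$ negligible. They exclude none of the three regimes, because $1/\gamma\ge R/\varepsilon_0$ and $\varepsilon_0$ can be decreased without changing $c$ or $C$.

The law has the following interpretation. Two runs at distance $h$ disagree about some gate on a fraction of order $h$ of the examples. Each such example kicks them apart by about $\gamma\sqrt R$, however small $h$ is, and the kick fades over the next $1/\gamma$ examples. So about $h/\gamma$ kicks are active at a time. The balance $h^2\asymp(h/\gamma)\gamma^2R$ gives a plateau $h\asymp\gamma R$, sustained by about $R$ active kicks. The runs merge only if these fade without being replaced, which has probability $e^{-\Theta(R)}$. Rounding errors start a new episode at rate $\delta/\gamma$. Decreasing $\gamma$ makes the kicks smaller and rarer, but also longer lived, so their number does not change.

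\subsection{Local versus global smoothing}

Let $P=\log(\gamma/\delta)$. Up to a constant factor, this is the number of digits by which the arithmetic is finer than $\gamma$.

\begin{corollary}\label{cor:knn}
Let $\eta=\eta_*$. Then the smoothed labels satisfy Assumption~\ref{as:labels} with $\sigma$ given by (\ref{eq:sigma}), for all $a$, $b$ and $k$. Under the conditions of Theorem~\ref{thm:law}(ii), with $P\ge1$, the expected churn behaves as follows.
\begin{enumerate}
\item[(i)] With hard labels, or with global smoothing of any strength $a<1$, it is of order $\gamma d$ whenever $P\le cd$.
\item[(ii)] With local smoothing ($a=1$, $b<1$), it is of order $\gamma d/k$ if $k\le cd/P$. It is at most $C\sqrt{\gamma\delta}$ if $k\ge Cd/P$, and of order $\delta$ if $k\ge d$.
\end{enumerate}
\end{corollary}

As $k$ grows, the churn first falls like $1/k$. At $k\asymp d/P$ it starts to collapse toward the rounding error. Compare hard labels in batches of size $k\le d$ with $k$-NN labels in batches of size one. Both average $k$ labels per step, and both have the plateau $\alpha d/k$. The first amplifies small rounding errors by $e^{\Theta(d)}$ and the second by $e^{\Theta(d/k)}$. What matters is that the labels are averaged \emph{before} they multiply a discontinuous gate. Since $R\ge d\omega^2$, the full gain also requires giving little weight to an example's own label.

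\subsection{Exact arithmetic and arbitrary labels}

The same exponent governs how long a single perturbation is remembered. Note that $\gamma\sqrt R$ is the typical size of the update from one example when $d\sigma^2\ge1$.

\begin{theorem}\label{thm:merge}
Suppose Assumptions~\ref{as:model} and~\ref{as:labels} hold with $u=0$ and $R\ge C$. Let the runs start within $c\sigma$ of $W_*$, with $\gamma\sqrt R\le|W_0-W_0'|\le\gamma R$. Then
\begin{align*}
\E\,\churn(W_t,W_t')&\ge c\gamma R&&\text{for }C\le T\le e^{cR},\\
\E\,\churn(W_t,W_t')&\le\gamma\exp(CR-Te^{-CR})+e^{-c/\gamma}&&\text{for }T\le e^{c/\gamma}.
\end{align*}
\end{theorem}

The last result drops the assumption that the network can fit $\eta$, and it allows any starting points. Call $W$ \emph{regular} if its singular values lie in $[1/(2K),2K]$.

\begin{theorem}\label{thm:global}
Suppose Assumption~\ref{as:model} holds, $\Var(y\mid x)\ge1/K$ and $T\ge C$. With probability at least
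\[
(1-e^{-cd})\Big(1-\exp\big(-c\,(\delta/\gamma)\min\{T,e^{cd}\}\big)\Big),
\]
either one of $W_0,\dots,W_t$ is not regular, or $|W_t-W_t'|\ge c\gamma d$.
\end{theorem}

This applies whenever a fixed fraction of the labels is flipped at random. It covers hard labels, and also global smoothing of any fixed strength $a<1$ under the ordinary cross-entropy ($w=1$), with $K$ depending on $a$.

\section{Conclusion}

In the model studied here, fixed-seed churn is controlled by the product of the dimension and the label variance, and it is exponential in that product until it saturates. This proves a form of the explanation proposed by \citet{bahri}. It also identifies a benefit of local smoothing that larger batches and global smoothing do not provide.

The analysis has limits. Only the first layer is trained, the examples form an i.i.d.\ stream, and the upper bounds are local to a nearly well-specified minimum. The training set needed to reach the large-sample limit with input-space neighbors can be very large. The constants in the two exponents are not matched. We report no experiments, and the law does not describe retraining with a new batch order, where ordinary gradient noise also contributes. Extending it to fully trained networks and to repeated passes over the data remains open.

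\begin{thebibliography}{99}\small
\bibitem[Ahn et~al.(2022)]{ahn} Ahn, K., Jain, P., Ji, Z., Kale, S., Netrapalli, P., and Shamir, G.~I. Reproducibility in optimization: Theoretical framework and limits. \emph{NeurIPS}, 2022.
\bibitem[Allen-Zhu et~al.(2019)]{allenzhu} Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Andersson \& Djehiche(1998)]{andersson} Andersson, H. and Djehiche, B. A threshold limit theorem for the stochastic logistic epidemic. \emph{Journal of Applied Probability}, 35, 1998.
\bibitem[Bahri \& Jiang(2021)]{bahri} Bahri, D. and Jiang, H. Locally adaptive label smoothing for predictive churn. arXiv:2102.05140, 2021.
\bibitem[Balduzzi et~al.(2017)]{balduzzi} Balduzzi, D., Frean, M., Leary, L., Lewis, J.~P., Ma, K. W.-D., and McWilliams, B. The shattered gradients problem. \emph{ICML}, 2017.
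\bibitem[Bassily et~al.(2020)]{bassily} Bassily, R., Feldman, V., Guzm\'an, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
\bibitem[Bernard et~al.(1998)]{bernard} Bernard, D., Gawedzki, K., and Kupiainen, A. Slow modes in passive advection. \emph{Journal of Statistical Physics}, 90, 1998.
\bibitem[Eaton et~al.(2026)]{eaton} Eaton, E., Goel, S., Hussing, M., Kearns, M., Roth, A., Sengupta, S., and Sorrell, J. Model agreement via anchoring. arXiv:2602.23360, 2026.
\bibitem[Fard et~al.(2016)]{fard} Fard, M.~M., Cormier, Q., Canini, K., and Gupta, M. Launch and iterate: Reducing prediction churn. \emph{NeurIPS}, 2016.
\bibitem[Hajek(1982)]{hajek} Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14, 1982.
\bibitem[Hardt et~al.(2016)]{hardt} Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
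\bibitem[Hopkins et~al.(2025)]{hopkins} Hopkins, M., Impagliazzo, R., and Ye, C. Approximate replicability in learning. arXiv:2510.20200, 2025.
\bibitem[Jiang et~al.(2022)]{jiang} Jiang, H., Narasimhan, H., Bahri, D., Cotter, A., and Rostamizadeh, A. Churn reduction via distillation. \emph{ICLR}, 2022.
\bibitem[Kwok et~al.(2025)]{kwok} Kwok, D., Alt{\i}nta\c{s}, G.~S., Raffel, C., and Rolnick, D. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. \emph{ICML}, 2025.
\bibitem[Li et~al.(2026)]{li} Li, X., Zhou, R., and Yan, X. Branch geometry and finite-radius sensitivity of hard-ReLU training. arXiv:2608.30960, 2026.
\bibitem[Patrini et~al.(2017)]{patrini} Patrini, G., Rozza, A., Menon, A.~K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. \emph{CVPR}, 2017.
\bibitem[Shamir et~al.(2020)]{shamir} Shamir, G.~I., Lin, D., and Coviello, L. Smooth activations and reproducibility in deep networks. arXiv:2010.09931, 2020.
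\bibitem[Snapp \& Shamir(2021)]{snapp} Snapp, R.~R. and Shamir, G.~I. Synthesizing irreproducibility in deep networks. arXiv:2102.10696, 2021.
\bibitem[Summers \& Dinneen(2021)]{summers} Summers, C. and Dinneen, M.~J. Nondeterminism and instability in neural network optimization. \emph{ICML}, 2021.
\bibitem[Sun et~al.(2016)]{sun} Sun, W., Qiao, X., and Cheng, G. Stabilized nearest neighbor classifier and its statistical properties. \emph{Journal of the American Statistical Association}, 111, 2016.
\bibitem[Szegedy et~al.(2016)]{szegedy} Szegedy, C., Vanhoucke, V., Ioffe, S., Shlens, J., and Wojna, Z. Rethinking the inception architecture for computer vision. \emph{CVPR}, 2016.
\bibitem[Zhao et~al.(2026)]{zhao} Zhao, R., Zhang, M., Dai, J., Wu, J., Zhu, C., and Che, T. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.
\end{thebibliography}

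\appendix
\section{Proofs}

The constants $c,C$ may change from line to line, while numbered constants are fixed once chosen. We choose $\varepsilon_0$ last, and no other constant depends on it. The noise ceiling and the bias condition remain true when $\sigma$ is increased, and the noise floor will be used only when $R>1$. So we may replace $\sigma$ by $\max\{\sigma,d^{-1/2}\}$ and assume $R=d\sigma^2$. Then (\ref{eq:standing}) gives $\gamma R\le\alpha R\le\varepsilon_0$ and $\gamma\le\varepsilon_0\sigma^2$.

For a pair $W,W'$ we write
\[
\Delta=W-W',\qquad h=|\Delta|,\qquad V=h^2 .
\]
A superscript $+$ denotes the value after one step, and one-step expectations are conditional on the past. Let $\Ball$ be the closed ball of radius $c_0\sigma$ around $W_*$, where $c_0$ is a small constant fixed in Lemma~\ref{lem:one}. All points of $\Ball$ are regular.

\subsection{One example}

Let $\Pi$ be the orthogonal projection onto the span of the columns of $W_*$, $W$ and $W'$. For one example, put
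\[
Z=W^\top x,\quad Z'=W'^\top x,\quad \Lambda=1+|\Pi x|+\frac{|y-\eta_*(x)|}\sigma,\quad \Gamma=G(W;x,y)-G(W';x,y)=x\zeta^\top .
\]
Thus $\zeta=r\nabla F(Z)-r'\nabla F(Z')$, where $r,r'$ are the residuals in (\ref{eq:grad}) at the logits $f=F(Z)$ and $f'=F(Z')$. Let $\Flip$ be the event that $Z$ and $Z'$ do not lie in a common cell.

\begin{lemma}\label{lem:one}
Let $W$ be regular and $W'$ arbitrary. The bias condition is needed only in (d).
\begin{enumerate}
\item[(a)] $\E e^{c\Lambda^2}\le C$ and $\E[e^{c\Lambda^2}\one_\Flip]\le Ch$. In particular, $\churn(W,W')\le Ch$.
\item[(b)] $|\zeta|\le C(h\Lambda+|r|\one_\Flip)$ and $|\ip\Delta\Gamma|\le h\Lambda|\zeta|$.
\item[(c)] If $h\le c$, then $\churn(W,W')\ge ch$. If the noise floor also holds, then with probability at least $ch$ the input is \emph{good}, meaning that $\Var(y\mid x)\ge c\sigma^2$ and $|\partial_y\Gamma|\ge c\sqrt d$.
\item[(d)] If $W,W'\in\Ball$, then $|r|\le C\sigma\Lambda$, $\E\ip\Delta\Gamma\ge ch^2$ and $\E[\ip\Delta\Gamma\one_{\Flip^c}]\ge ch^2$.
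\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows from the density bound and the noise ceiling. It implies the second when $h\ge1/(4K)$, so let $h<1/(4K)$. On $\Flip$, one of the hyperplanes $\{\nu\cdot z=\beta\}$, with $|\nu|=1$, satisfies $|\nu\cdot Z-\beta|\le h|\Pi x|$. Write $\Pi x=(z_1,z_2)$, where $z_1$ is the coordinate along $W\nu$. Since $|W\nu|\ge1/(2K)$, this inequality confines $z_1$ to an interval of length $Ch(1+|z_2|)$. Integrating the density bound over this region, and using the noise ceiling given $x$, proves the claim.

(b) We have $|Z-Z'|\le h\Lambda$ and $|r-r'|\le C|Z-Z'|$. Now use $\zeta=r(\nabla F(Z)-\nabla F(Z'))+(r-r')\nabla F(Z')$ and $\ip\Delta\Gamma=(Z-Z')\cdot\zeta$.

(c) By the spanning condition, some kink $\{\nu\cdot z=\beta\}$ with $\beta\ne0$ has $|\Delta\nu|\ge ch$. Fix a ball centered on this kink that meets no other hyperplane and in which $\nabla F$ jumps. Since $W$ is regular, its center equals $W^\top x_0$ for some $x_0$ in the range of $\Pi$ with $|x_0|\le C$. We work inside that range. For small $h$, a ball of radius $c$ around $x_0$ is mapped into the fixed ball by both $W^\top$ and $W'^\top$.

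Let $D$ be a small disc of constant radius around $x_0$ in the hyperplane $\{x:x\cdot W\nu=\beta\}$, and let $M=\max_{x\in D}|x\cdot\Delta\nu|$. The component of $\Delta\nu$ parallel to $D$ is at most $CM$. So is its normal component, because $|x_0\cdot\Delta\nu|\le M$ and $x_0$ has a normal component of size $|\beta|/|W\nu|\ge c$. Hence $M\ge c|\Delta\nu|$. It follows that on some disc of constant radius near $x_0$ in this hyperplane, $x\cdot\Delta\nu$ has one sign and absolute value at least $ch$.

Move this disc in the normal direction by a distance between $0$ and $c'h$, toward the side on which $x\cdot W\nu-\beta$ has that same sign. For small $c'$, the number $x\cdot W'\nu-\beta=x\cdot W\nu-\beta-x\cdot\Delta\nu$ has the opposite sign throughout. The region swept out is bounded and has volume at least $ch$. Since $d\ge C$, it contains $\Pi x$ with probability at least $ch$.

On this region $f$ and $F(W_*^\top x)$ are bounded. Therefore $\Var(y\mid x)\ge c\sigma^2$ and
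\[
|\partial_y\zeta|=|w(f)\nabla F(Z)-w(f')\nabla F(Z')|\ge c-Ch ,
\]
so $x$ is good when $h$ is small. The same construction with a boundary in place of a kink gives $\churn(W,W')\ge ch$.

(d) Let $\mu=\E[y\mid x]$ and $\Lambda_0=1+|\Pi x|$. We have $|s(f)-\eta_*(x)|\le Cc_0\sigma\Lambda_0$, which gives the bound on $r$. If $\varepsilon_0\le c_0$, both $|s(f)-\mu|$ and $|s(f')-\mu|$ are at most $Cc_0\Lambda_0$. Conditioning on $x$ and using (a), we get $|\E[\ip\Delta\Gamma\one_\Flip]|\le Cc_0h^2$. Off $\Flip$ we have $\ip\Delta\Gamma=(f-f')(r-r')$, so
\[
\E[\ip\Delta\Gamma\mid x]\ge w(f)(s(f)-s(f'))(f-f')-Cc_0\Lambda_0^3h^2 .
\]
The first term is nonnegative, and it is at least $c(f-f')^2$ when $|\Pi x|\le C$.

By continuity of $F$, the jump of $\nabla F$ across a kink is a multiple of its normal. So the gradients of $F$ span $\R^m$, and some cell has a gradient $g$ with $|\Delta g|\ge ch$. As in (c), a ball of radius $c$ with bounded center in the range of $\Pi$ is mapped into this cell by both $W^\top$ and $W'^\top$. On that ball $f-f'=x\cdot\Delta g$, so it contributes at least $ch^2$ to the expectation. Both claims follow once $c_0$ is small. We also take $c_0$ so small that (c) applies, and $\P(\Flip)\le1/2$, for all pairs in $\Ball$.
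\end{proof}

\subsection{The runs stay in the basin}

\begin{lemma}\label{lem:local}
There is $c_1>0$ such that, for $\alpha t\le e^{c_1/\gamma}$, each of the following fails with probability at most $e^{-3c_1/\gamma}$.
\begin{enumerate}
\item[(a)] A run started within $c_0\sigma/2$ of $W_*$ stays in $\Ball$ for $t$ steps.
\item[(b)] A run started within $c_0/4$ of $W_*$ is within $c_0\sigma/2$ of $W_*$ at a deterministic step $t_0\le C(\log d)/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W\in\Ball$, $D=W-W_*$ and $U=|D|^2$. Writing $G_i$ for the gradients in the batch,
\[
U^+-U\le\sum_{i=1}^BQ_i+2\ip D\Xi+2|\Xi|^2,\qquad Q_i=-2\gamma\ip D{G_i}+2\gamma\alpha|G_i|^2 .
\]
Apply Lemma~\ref{lem:one}(d) with $W'=W_*$. Together with the bias condition it gives $\E\ip D{G_i}\ge cU-C\varepsilon_0\sigma^2$. It also gives $|\ip D{G_i}|\le C\sigma^2\Lambda_i^2$ and $|G_i|^2\le Cd\sigma^2\Lambda_i^2$.

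Put $\theta=c_2/(\gamma\sigma^2)$ with $c_2$ small. Then $\theta|Q_i|\le Cc_2\Lambda_i^2$, and the inequality $e^z\le1+z+z^2e^{|z|}$ yields
\[
\E e^{\theta Q_i}\le\exp\big(c_2(-cU/\sigma^2+C\varepsilon_0+Cc_2)\big).
\]
By Hoeffding's lemma, given the batch, the rounding terms contribute a factor of at most $\exp(C\theta^2\sigma^2u^2+C\theta u^2)$. This is at most $\exp(Cc_2\varepsilon_0B)$, since $u^2\le B\gamma^3$ and $\gamma\le\varepsilon_0\sigma^2$. For small $c_2$ and $\varepsilon_0$, we conclude that $\E e^{\theta(U^+-U)}$ is at most $e^{-cB}$ when $U\ge(c_0\sigma)^2/64$, and at most $e^B$ otherwise.

Let $L=\theta(c_0\sigma)^2=c_2c_0^2/\gamma$. Since $B=\alpha/\gamma\le L/64$, we have $\E e^{\theta U^+}\le e^{-cB}e^{\theta U}+e^{L/32}$ throughout $\Ball$. If $\tau$ is the exit time from $\Ball$, the run in (a) therefore satisfies
\[
\E[e^{\theta U_\ell};\,\tau\ge\ell]\le e^{L/4-cB\ell}+Ce^{L/32}.
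\]
Markov's inequality gives $\P(\tau=\ell)\le Ce^{-3L/4}$. Summing over $\ell\le t$ proves (a) for small $c_1$.

The same display shows that after $\lceil C/\alpha\rceil$ steps the run is within $c_0\sigma/4$ of $W_*$, except with probability $e^{-c/\gamma}$. The argument does not use the noise floor, so it holds with $\sigma$ replaced by any number in $[\sigma,1]$. Apply it successively with $2^j\sigma,\dots,2\sigma$, where $2^j\sigma\in(1/2,1]$. Since $j\le\log_2d$, this proves (b).
\end{proof}

\subsection{Merging}

The function $1-\phi$ below plays the role of the probability that the two runs never again disagree on a gate.

\begin{lemma}\label{lem:upper}
There are constants $A\ge1$ and $C_1\ge2$ with the following property. Put
\[
\phi=1-\exp\big(-A\sqrt{V+\delta^2}/\gamma\big),\qquad\kappa=e^{-C_1R},\qquad\Phi=\phi+\kappa V/\gamma^2 .
\]
For $W,W'\in\Ball$,
\begin{align}
\E V^+&\le(1-c\alpha)V+C\alpha\gamma Rh+C\alpha\delta^2,\label{eq:V}\\
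\E\phi^+&\le\phi-\alpha(h/\gamma)(1-\phi)+C\alpha\delta/\gamma,\label{eq:phi}\\
\E\Phi^+&\le(1-c\kappa\alpha)\Phi+C\alpha\delta/\gamma.\label{eq:Phi}
\end{align}
Moreover, $\min\{1,h/\gamma\}\le2\phi$ and $h\le C\gamma\Phi/\kappa$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:one} gives $\E|\Gamma|^2\le C(dh^2+Rh)$ and $|\E\Gamma|\le C\sqrt d\,h$. Since the rounding errors are centered,
\[
\E V^+\le V-2\alpha\E\ip\Delta\Gamma+\alpha\gamma\E|\Gamma|^2+\alpha^2|\E\Gamma|^2+C\alpha\delta^2 .
\]
Now (\ref{eq:V}) follows from Lemma~\ref{lem:one}(d) and $\alpha d\le\varepsilon_0$.

Let $\mathcal N$ be the event that $\Flip$ occurs for no example of the batch. Then $\P(\mathcal N)\ge e^{-CBh}$. Given $\mathcal N$, the examples are i.i.d., with $\E[\ip\Delta\Gamma\mid\Flip^c]\ge ch^2$ and $\E[|\Gamma|^2\mid\Flip^c]\le Cdh^2$. Hence $\E[V^+\mid\mathcal N]\le(1-c\alpha)V+C\alpha\delta^2$. Put $\tilde h=\sqrt{V+\delta^2}$; the case $\tilde h=0$ is trivial. Concavity of the square root and $V/\tilde h\ge h-\delta$ give
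\[
\E[\tilde h^+\mid\mathcal N]\le\tilde h-c\alpha h+C\alpha\delta .
\]
By Jensen's inequality on $\mathcal N$, for $A$ large enough,
\[
\E(1-\phi^+)\ge(1-\phi)\exp(-CBh+cABh-CAB\delta)\ge(1-\phi)(1+Bh-CB\delta).
\]
Since $B=\alpha/\gamma$, this is (\ref{eq:phi}).

With $\xi=h/\gamma$, the two bounds combine to
\[
(\E\Phi^+-\Phi)/\alpha\le-\xi(1-\phi)+\kappa(CR\xi-c\xi^2)+C\delta/\gamma .
\]
If $\xi\ge C_2R$ with $C_2$ large, the middle term is at most $-c\kappa(\xi+\xi^2)$. If $\xi<C_2R$, then $1-\phi\ge e^{-A(C_2R+1)}\ge\kappa(CR+1)$ for $C_1$ large. In both cases the right side is at most $-c\kappa(\xi+\xi^2)+C\delta/\gamma$. As $\Phi\le A(\xi+\delta/\gamma)+\xi^2$, we obtain (\ref{eq:Phi}). The last two claims follow from $\phi\ge1-e^{-\xi}$ and $\xi\le\min\{1,\xi\}+\xi^2$.
\end{proof}

\subsection{Separation and its persistence}

This subsection does not use the bias condition. Put $\lambda_0=1/(\gamma^2R)$ and $\bar v=(\varepsilon\gamma R)^2$, where $\varepsilon$ is a small constant fixed in the next proof. Thus $\lambda_0\bar v=\varepsilon^2R$.

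\begin{lemma}\label{lem:lower}
Let $W$ be regular and $W'$ arbitrary. The noise floor is needed only in (b).
\begin{enumerate}
\item[(a)] If $\delta>0$, then $\chi=1-e^{-V/\delta^2}$ satisfies $\E\chi^+\ge(1-C\alpha)\chi+c\alpha$, with $C\ge c$.
\item[(b)] There is $v=c_3\gamma^2R$, with $c_3\le1/2$, such that for $V\le\bar v$ and $0<\lambda\le\lambda_0$,
\[
\P(V^+\ge2v)\ge cBh,\qquad \E e^{-\lambda V^+}\le e^{-\lambda V}(1-c\alpha\lambda\gamma Rh).
\]
\item[(c)] For $V\ge\bar v$, we have $\E e^{-\lambda_0V^+}\le e^{-\lambda_0V}+C\alpha e^{-cR}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\sum_i\Gamma_i$, and let $\tilde V=|\Delta-\gamma S|^2$ be the squared distance before rounding. Put $X_i=2\gamma|\ip\Delta{\Gamma_i}|/V$ and $X=\sum_iX_i$, with $X=0$ if $V=0$. Then
\[
\tilde V\ge(1-X)V+\gamma^2|S|^2 .
\]
By Lemma~\ref{lem:one}(a,b) and $|r|\le1$, we have $X_i\le C\gamma\Lambda_i^2(1+\one_{\Flip_i}/h)$ and $\E[X_ie^{c\Lambda_i^2}]\le C\gamma$. So $\E X\le C\alpha$. Using $e^z\le1+ze^z$ and independence, we also get a constant $c_4\le1$ such that
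\begin{equation}\label{eq:X}
\E e^{\theta X}\le1+C\theta\alpha\qquad\text{whenever }\theta\gamma(1+1/h)\le c_4\text{ and }0\le\theta\alpha\le1 .
\end{equation}

Next let $N=\Xi-\Xi'$ and suppose $\lambda\delta^2\le1$, so that $\lambda u^2\le\alpha$. This includes all $\lambda\le\lambda_0$. Given the batch, Hoeffding's lemma yields $\E e^{-4\lambda\ip{\Delta-\gamma S}N}\le e^{C\lambda^2u^2\tilde V}$. The bounds on $|N|$ and $\E|N|^2$ yield $\E e^{-2\lambda|N|^2}\le e^{-c\lambda u^2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:round}
\E[e^{-\lambda V^+}\mid\text{batch}]\le\exp\big(-\lambda(1-C\alpha)\tilde V-c\lambda u^2\big).
\end{equation}
With $X'=\min\{1,X+C\alpha\}$, the exponent is controlled by
\begin{equation}\label{eq:two}
(1-C\alpha)\tilde V\ge(1-X')V,\qquad(1-C\alpha)\tilde V\ge(1-X-C\alpha)V+\tfrac12\gamma^2|S|^2 .
\end{equation}

(a) For $z\ge0$, the difference $e^{-z(1-X')}-e^{-z}$ is at most $\min\{1,\,X'ze^{-z(1-X')}\}$. Treating $X'\le1/2$ and $X'>1/2$ separately, we see that it is at most $2X'\min\{1,z\}\le4X'(1-e^{-z})$. So (\ref{eq:round}) with $\lambda=1/\delta^2$ gives $\E(1-\chi^+)\le e^{-c\alpha}(1-\chi+C\alpha\chi)$, which implies the claim.

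(b) We may assume $h>0$. Here $h\le\varepsilon_0$ and $Bh\le\alpha R\le1$. By Lemma~\ref{lem:one}(c), the batch contains a good input with probability at least $cBh$. Condition on all inputs, and on all labels except the label $y$ of the first good input. Then $S=M_0+yM_1$ for fixed matrices with $|M_1|\ge c\sqrt d$.

If $\hat y$ is an independent copy of $y$, then $y-\hat y$ has second moment at least $c\sigma^2$ and fourth moment at most $C\sigma^4$. The Paley--Zygmund inequality gives $\P(|y-\hat y|\ge c\sigma)\ge c$. By the triangle inequality, $\P(|M+yM_1|\ge c\sqrt R)\ge c$ for every fixed matrix $M$. Taking $M=M_0$ and $M=M_0-\Delta/\gamma$, and removing the conditioning, we get
\[
\P(|S|^2\ge cR)\ge cBh,\qquad\P(\tilde V\ge c\gamma^2R)\ge cBh .
\]
The second bound proves the first claim, because $|N|\le C\gamma\sqrt\alpha$.

For the other claim take $\theta=\lambda V$. Then $\theta\gamma(1+1/h)\le2\varepsilon$ and $\theta\alpha\le1$, so (\ref{eq:X}) applies if $\varepsilon\le c_4/2$. By (\ref{eq:round}), (\ref{eq:two}) and $\lambda\gamma^2R\le1$,
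\[
e^{\lambda V}\E e^{-\lambda V^+}\le\E e^{\theta(X+C\alpha)}-c\lambda\gamma^2R\;\P(|S|^2\ge cR)\le1+C\alpha\lambda V-c\alpha\lambda\gamma Rh .
\]
These constants do not depend on $\varepsilon$, and $V\le\varepsilon\gamma Rh$. We fix $\varepsilon$ so that the negative term is at least twice the positive one.

(c) Now $h\ge\varepsilon\gamma R$, so (\ref{eq:X}) applies with $\theta=c_4\varepsilon R/2$. It gives
\[
\P(X>1/4)\le\frac{C\theta\alpha}{e^{\theta/4}-1}\le C\alpha e^{-cR}.
\]
If $X\le1/4$, then $X'\le1/2$. With $z=\lambda_0V\ge\varepsilon^2R$, we then have $e^{-z(1-X')}-e^{-z}\le X'ze^{-z/2}\le CX'e^{-cR}$. Take expectations and use (\ref{eq:round}) and (\ref{eq:two}).
\end{proof}

\begin{lemma}\label{lem:persist}
Let $\tau$ be a stopping time such that $W_\ell$ is regular for $\ell<\tau$, and redefine $V_\ell=\infty$ for $\ell\ge\tau$. If $\delta>0$, then from any initial state $\E\chi_\ell\ge c$ for all $\ell\ge1/\alpha$. If $R$ is at least a constant $R_0>1$, the following also hold.
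\begin{enumerate}
\item[(a)] Started from $V\ge2v$, the process reaches $[\bar v,\infty]$ within $C/\alpha$ steps with probability at least $c$.
\item[(b)] Started from any state, it reaches $[\bar v,\infty]$ within $C/\alpha$ steps with probability at least $c\delta/\gamma$.
\item[(c)] Started from $V\ge\bar v$, it stays above $c(\gamma R)^2$ for $e^{cR}/\alpha$ steps with probability at least $1-e^{-cR}$.
\item[(d)] From any state, for $T\ge C$,
\[
\P\big(V_t\ge c(\gamma R)^2\big)\ge(1-e^{-cR})\Big(1-\exp\big(-c(\delta/\gamma)\min\{T,e^{cR}\}\big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The redefinition only increases $V^+$, and parts (a) and (c) of Lemma~\ref{lem:lower} hold trivially at $V=\infty$. So that lemma applies at every step, conditionally on any past. Iterating its part (a) gives the bound on $\E\chi_\ell$. Take $R_0\ge2/\varepsilon^2$, so that $2v\le\bar v$ and $\lambda_0\ge2/\bar v$.

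(a) Until $V\ge\bar v$, the process $e^{-\lambda_0V}$ is a supermartingale. Hence the probability of first falling to $v$ or below is at most $e^{-\lambda_0v}=e^{-c_3}$. To bound the time spent in $(v,\bar v)$, define
\[
\Psi(V)=\int_{1/\bar v}^{\lambda_0}(1-e^{-\lambda V})\lambda^{-3/2}\,d\lambda\ \in\ [0,\,2\varepsilon\gamma R].
\]
For $v<V<\bar v$, Lemma~\ref{lem:lower}(b) and the substitution $z=\lambda V$ give
\[
\E\Psi(V^+)-\Psi(V)\ge c\alpha\gamma R\int_{V/\bar v}^{\lambda_0V}e^{-z}z^{-1/2}\,dz\ge c\alpha\gamma R .
\]
The last step holds because the range of integration contains $[l,2l]$ for $l=\min\{1,\lambda_0V/2\}\ge c_3/2$. By optional stopping, the mean exit time from $(v,\bar v)$ is at most $C/\alpha$. By Markov's inequality, after enlarging $C$, the exit time exceeds $C/\alpha$ with probability at most $(1-e^{-c_3})/2$. This proves (a).

(b) Assume $\delta>0$. Let $\rho$ be the first time that $V\ge2v$, let $n=\lceil1/\alpha\rceil$, and let $q=\P(\rho\le2n)$. By Lemma~\ref{lem:lower}(b) and $h\ge\delta\chi$,
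\[
q\ge\sum_{\ell=n}^{2n-1}\P(\rho=\ell+1)\ge cB\delta\sum_{\ell=n}^{2n-1}\E[\chi_\ell;\,\rho>\ell]\ge cB\delta\sum_{\ell=n}^{2n-1}(\E\chi_\ell-q).
\]
Since $\E\chi_\ell\ge c$ and $Bn\ge1/\gamma$, either $q\ge c$ or $q\ge c\delta/\gamma$. As $\delta\le\gamma$, the latter bound holds in both cases. Now apply (a) at time $\rho$.

(c) Write the error term of Lemma~\ref{lem:lower}(c) as $C\alpha e^{-4c_5R}$, with $4c_5\le\varepsilon^2$. For $n=\lceil e^{c_5R}/\alpha\rceil$, the process $e^{-\lambda_0V_\ell}+C\alpha e^{-4c_5R}(n-\ell)$ is a nonnegative supermartingale for $\ell\le n$. Its initial value is at most $Ce^{-3c_5R}$. By the maximal inequality, the probability that $\lambda_0V_\ell\le c_5R$ for some $\ell\le n$ is at most $Ce^{-2c_5R}$. This is at most $e^{-c_5R}$ for large $R_0$, and $c_5R/\lambda_0=c_5(\gamma R)^2$.

(d) The last $\min\{T,e^{c_5R}\}/\alpha$ steps before $t$ contain at least $c\min\{T,e^{c_5R}\}$ disjoint windows of the length used in (b). Applying (b) conditionally in each window, the process reaches $[\bar v,\infty]$ in one of them with probability at least $1-\exp(-c(\delta/\gamma)\min\{T,e^{c_5R}\})$. Apply (c) at the first such time.
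\end{proof}

\subsection{The main results}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take the constant $c$ in the statement at most $\min\{c_0/4,c_1\}$. Then the exceptional events of Lemma~\ref{lem:local}, for both runs together, have probability at most $\delta^2$. Let $\tau$ be the first time that either run leaves $\Ball$, and write $\E'Q_\ell=\E[Q_\ell;\tau>\ell]$. Since $V$, $\phi$ and $\Phi$ are nonnegative, the inequalities of Lemma~\ref{lem:upper} can be iterated under $\E'$.

\emph{Upper bound in (i).} Let $p=\max_{\ell\le t}\E'\phi_\ell$ and $H=\max_{\ell\le t}\E'h_\ell$. Initially $V_0=0$ and $\phi_0=\Phi_0\le A\delta/\gamma$. So (\ref{eq:phi}) and (\ref{eq:Phi}) give
\[
p\le\min\{1,\ C\delta T/\gamma,\ C\delta/(\kappa\gamma)\},
\]
and (\ref{eq:V}) gives $\E'V_\ell\le C(\gamma RH+\delta^2)$ for $\ell\le t$. We have $h\le2\gamma\phi+h\one[h>\gamma]$ and $\one[h>\gamma]\le2\phi$. By Cauchy--Schwarz,
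\[
H\le2\gamma p+C\sqrt{p(\gamma RH+\delta^2)},\qquad\text{and hence}\qquad H\le C(\gamma Rp+\delta).
\]
By Lemma~\ref{lem:one}(a), the expected churn is at most $CH+\delta^2$. This proves the upper bound, because $\delta\le\min\{\gamma,\delta T,\delta e^{CR}\}$.

\emph{Lower bound in (i).} On $\{\tau>t\}$, the churn is at least $ch_t$ by Lemma~\ref{lem:one}(c). If $R<R_0$, Lemma~\ref{lem:persist} shows that its expectation is at least $c\delta(\E\chi_t-\delta^2)\ge c\delta$, which suffices. If $R\ge R_0$, Lemma~\ref{lem:persist}(d) shows that its expectation is at least
\[
c\gamma R\Big(c\min\big\{1,\ (\delta/\gamma)\min\{T,e^{cR}\}\big\}-\delta^2\Big).
\]
The outer minimum is at least $\delta/\gamma$, so the term $\delta^2$ is negligible. This argument works for any two starting points within $c_0\sigma/2$ of $W_*$.

\emph{Part (ii).} Restart both runs at the step $t_0$ of Lemma~\ref{lem:local}(b). Since $\log(1/\delta)\ge\log d$, the remaining time is at least $T/2$, which exceeds both $C$ and $e^{cR}$. So the lower bound follows from the previous paragraph. At the restart, $V\le1$ and $\Phi\le2/\gamma^2$. By (\ref{eq:V}) and the AM--GM inequality, $\E'V_t\le e^{-cT}+C(\gamma R)^2$. By (\ref{eq:Phi}),
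\[
\E'h_t\le\frac{C\gamma}\kappa\,\E'\Phi_t\le\frac C{\kappa\gamma}\,e^{-c\kappa T}+\frac{C\delta}{\kappa^2}.
\]
The condition on $T$ makes $e^{-cT}$ and $e^{-c\kappa T}$ at most $\delta^2$. Hence $\E'h_t\le C\min\{\gamma R,\delta/\kappa^2\}$, and Lemma~\ref{lem:one}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:knn}]
Given $x$, the label $y$ has mean $\eta(x)$ and variance $\sigma^2\eta(x)(1-\eta(x))$. Hoeffding's inequality gives $\P(|y-\eta(x)|>z\mid x)\le2e^{-2z^2/\sigma^2}$, which implies the noise ceiling for $K\ge2$. In case (i) we have $\omega=1$ and $R=d$. In case (ii) we have $\omega=0$ and $R=\max\{1,d/k\}$. Substitute these values and $\gamma=\delta e^P$ into Theorem~\ref{thm:law}(ii). For the middle claim of (ii), note that $Re^{CR}\le C'e^{P/2}$ once $d/k\le P/(2C+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
Let $\tau$ and $\E'$ be as above. Lemma~\ref{lem:local}(a) gives $\P(\tau\le t)\le e^{-2c_1/\gamma}$ in both time ranges. Since $V_0\ge\gamma^2R\ge2v$, parts (a) and (c) of Lemma~\ref{lem:persist} give $\P(V_t\ge c(\gamma R)^2)\ge c$ for $C\le T\le e^{cR}$. The lower bound follows from Lemma~\ref{lem:one}(c). For the upper bound, $\Phi_0\le1+\kappa R^2\le2$ and $\delta=0$. So (\ref{eq:Phi}) gives $\E'h_t\le C\gamma\kappa^{-1}e^{-c\kappa T}$, and Lemma~\ref{lem:one}(a) applies.
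\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The noise floor and the noise ceiling hold with $\sigma=1$ and any $W_*$ with orthonormal columns. Lemma~\ref{lem:persist} does not use the bias condition. Apply its part (d) with $R=d$, taking $\tau$ to be the first time that $W_\ell$ is not regular.
\end{proof}

\end{document}
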